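# Implicit Robustness in Over-Parameterized Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on an over-parameterized model can replace a sparsity penalty. We prove that stochastic gradient descent (SGD) can also replace a robust estimator. We write the parameter as $w\odot w-v\odot v$, make one pass of SGD with randomized stepsizes over the raw data, and average the iterates. There is no penalty, truncation, clipping or projection. For the sparse single index model with known score function, this estimator attains the sub-Gaussian oracle rate and recovers the support when the coordinates of the gradient merely have bounded variance. Under the same type of moment condition, for a general class of smooth and possibly nonconvex losses, its squared error is of order $\lambda^2+\sum_j\min(\theta_j^2,\lambda^2)$ with probability $1-\delta$. Here $\theta$ is the target and $\lambda^2\asymp\log(np/\delta)/n$. This covers unknown heavy-tailed designs at sample size $n\gtrsim s\log(np/\delta)$. We also prove that every method based on the untruncated full-batch loss can fail in polynomial dimension, and that the mirror descent version of our algorithm can fail as well.

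## 1 Introduction

Over-parameterized models are often trained without explicit regularization, and the training algorithm then decides which solution is found. Sparse estimation is one of the few settings where this implicit regularization can be measured against a minimax benchmark. Zhao et al. (2019) and Vaškevičius et al. (2019) rewrite a regression vector through Hadamard products and show that early-stopped gradient descent attains the optimal sparse rate. They assume restricted isometry and sub-Gaussian noise.

Fan, Yang and Yu (2020) ask whether this approach extends to more general models with heavy-tailed data. They study the single index model (SIM) $y=f(\langle x,\beta^*\rangle)+\epsilon$, where $f$ is unknown and $x$ has a known score function $S$. Since $\mathbb E[yS(x)]$ is proportional to $\beta^*$, they apply over-parameterized gradient descent to a quadratic loss centered at an estimate of this mean. For Gaussian covariates and sub-Gaussian responses, they obtain the oracle rate $s\log n/n$ when the signals are strong. Under fourth moment conditions, they obtain the rate $s\log p/n$.

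In their heavy-tailed results, however, only the sparsity is obtained implicitly. The tails are removed beforehand, by Winsorization for vectors and by the transformation of Catoni (2012) for matrices. Moreover, their analysis uses the fact that the loss separates over coordinates, which depends on knowing the score. This leads to the following question:

> *Can over-parameterization replace the truncation as well as the penalty, and can it do so for losses that do not separate?*

We answer both parts affirmatively for sparse vectors. Our starting point is that a single-observation step multiplies the weight $w_j$ by $1-\eta g_j$, where $g$ is the stochastic gradient and $\eta$ is the stepsize. Hence
$$\log|w_{T,j}|=\log|w_{0,j}|+\sum_{t<T}\log|1-\eta_tg_{t,j}|.\tag{1.1}$$
The map $u\mapsto\log|1+u|$ is nearly linear at zero and logarithmic at infinity, like Catoni's influence function. The log-weights therefore accumulate a robust sum of the gradients, although every update is linear in the raw gradient. Full-batch descent loses this effect because it averages before the logarithm is taken. Mirror descent loses it because it replaces $1-\eta g$ by $e^{-\eta g}$.

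Two difficulties separate (1.1) from a theorem. First, outliers still reach the iterates and can throw them far from the target, so we cannot confine the trajectory to a benign region. Second, for a general loss the coordinates interact, and coordinates outside the support can become large. We handle both by studying time integrals of the trajectory, which have exponential tail bounds.

Our contribution is threefold.

1. For the SIM with known score, we obtain the oracle rate and variable selection consistency without truncation, assuming only that the entries of $yS(x)$ have bounded second moments (Theorem 3.2). Fan, Yang and Yu (2020) obtain this rate only in the Gaussian case.
2. For general smooth losses, we prove an ideal oracle inequality with sub-Gaussian dependence on the confidence level, under coordinatewise second moments (Theorem 4.2). It needs no incoherence condition and no knowledge of the sparsity. It covers unknown links with unknown elliptical designs, and nonconvex least squares with a known link and a general design.
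3. We prove that the full-batch loss and the mirror descent update both fail on instances that our algorithm solves (Theorem 3.3). For the full-batch loss, the gap in sample size is $p^{2/7}$ against $\log p$.

### 1.1 Related Works

Hadamard parameterizations are commonly analyzed through mirror descent (Woodworth et al., 2020; Amid and Warmuth, 2020). HaoChen et al. (2021), Pesme et al. (2021) and Even et al. (2023) show that sampling noise and finite stepsizes change the implicit bias. In particular, Even et al. work with the exact logarithmic increments in (1.1). These works concern which solution is selected, rather than deviation bounds under heavy tails. Ma and Fattahi (2023) obtain robustness for over-parameterized matrix recovery through the explicit choice of an $\ell_1$ loss.

The sparse rate under heavy tails is known for explicitly robust procedures. Yang et al. (2017), Goldstein et al. (2018) and Fan, Wang and Zhu (2021) combine truncation with convex regularization. The results closest to Theorem 4.2 are those of Liu et al. (2019) and Merad and Gaïffas (2023). They feed median-of-means or trimmed gradients to sparsifying algorithms that require a bound on $s$. They also treat adversarial corruption, which we do not.

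In the streaming setting, Agarwal et al. (2012) assume light tails. Juditsky et al. (2023) use multistage mirror descent with median aggregation. Their bounds involve the second moment of the $\ell_\infty$-norm of the gradient noise, which can be of order $p$ under our assumptions. High-probability bounds for heavy-tailed SGD generally rely on clipping (Nazin et al., 2019; Sadiev et al., 2023; Das et al., 2024). To our knowledge, the sub-Gaussian sparse rate has not previously been obtained from two moments without a robustifying step.

We borrow several ideas. The exponential moment argument is due to Catoni (2012), and Wang and Ramdas (2023) give a supermartingale version. Products of linear factors underlie the Prod algorithm (Cesa-Bianchi et al., 2007) and estimation by betting (Waudby-Smith and Ramdas, 2024), both for bounded data. The linearization of averaged iterates follows Polyak and Juditsky (1992). Tracking the accumulated gradient is familiar from Bregman iterations (Burger et al., 2007; Osher et al., 2016).

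### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product. The vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. For a confidence parameter $\delta\in(0,1/2)$, set
$$\ell=\log(8np/\delta),\qquad \ell_0=\log(8n/\delta),\qquad \lambda=\sqrt{\ell/n},\qquad \lambda_0=\sqrt{\ell_0/n}.$$
The initialization scale is $\alpha=e^{-\Lambda}$, where $\Lambda=a\ell$ for a constant $a$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $a$ and on the constant $K\ge1$ in our assumptions.

### 1.3 Roadmap

In §2 we present the algorithm and two supermartingale inequalities. We treat the known-score SIM in §3 and general losses in §4. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 High Dimensional Single Index Model

We observe i.i.d. copies $z_t=(x_t,y_t)$, $t=0,\dots,n-1$, of
$$y=f(\langle x,\beta^*\rangle)+\epsilon,\qquad \mathbb E[\epsilon\mid x]=0,\qquad \beta^*\in\mathbb R^p,\quad\|\beta^*\|=1.\tag{2.1}$$
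If $x$ has density $p_0$, its score is $S=-\nabla\log p_0$. Under standard regularity conditions, Stein's identity gives $\mathbb E[yS(x)]=\mu^*\beta^*$ with $\mu^*=\mathbb E f'(\langle x,\beta^*\rangle)$. We will assume this proportionality directly.

### 2.2 Over-Parameterized Stochastic Gradient Descent

Let $L(\beta;z)$ be a loss. Put $g(\beta;z)=\nabla_\beta L(\beta;z)$ and $h(\beta)=\mathbb E g(\beta;z)$. Let $\zeta_t$ be i.i.d. uniform on $[0,2]$ and independent of the data. Let $\mathcal F_t$ be generated by $(z_k,\zeta_k)_{k<t}$, with conditional expectation $\mathbb E_t$.

**Algorithm 1.** Set $w_0=v_0=\alpha\mathbf 1$. For $t=0,\dots,n-1$, choose an $\mathcal F_t$-measurable stepsize $\gamma_t\ge0$ and compute
$$\beta_t=w_t\odot w_t-v_t\odot v_t,\qquad g_t=g(\beta_t;z_t),$$
$$w_{t+1}=w_t-\zeta_t\gamma_t\,g_t\odot w_t,\qquad v_{t+1}=v_t+\zeta_t\gamma_t\,g_t\odot v_t.\tag{2.2}$$
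For a time window $I$, output $\hat\beta=\sum_{t\in I}\gamma_t\beta_t\big/\sum_{t\in I}\gamma_t$.

This is SGD on $(w,v)$ with stepsize $\zeta_t\gamma_t/2$. The stepsize does not depend on $z_t$, so it cannot clip or normalize $g_t$. Since $\zeta_t$ has a density, almost surely no weight ever vanishes.

### 2.3 Implicit Truncation

Assume that $g(\beta;z)$ is square integrable for each $\beta$. Write $h_t=h(\beta_t)$ and $\sigma_{t,j}^2=\mathbb E_tg_{t,j}^2$. The errors made by the log-weights in following the population gradient are
$$\xi^+_{t,j}=\log\Big|\frac{w_{t+1,j}}{w_{t,j}}\Big|+\gamma_th_{t,j},\qquad \xi^-_{t,j}=\log\Big|\frac{v_{t+1,j}}{v_{t,j}}\Big|-\gamma_th_{t,j}.$$

**Lemma 2.1 (Implicit truncation).** Let $c_t=(c_{t,j}^{\pm})\in\mathbb R^{2p}$ be $\mathcal F_t$-measurable with $\|c_t\|_1\le1$. For any $u>0$, with probability at least $1-e^{-u}$, for all $T\le n$,
$$\sum_{t<T}\langle c_t,\xi_t\rangle\le100\sum_{t<T}\gamma_t^2\sum_{j,\pm}|c^\pm_{t,j}|\,\sigma_{t,j}^2+2u.$$

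The second lemma controls the total weight $N_t=\|w_t\|^2+\|v_t\|^2$.

**Lemma 2.2.** Fix $b,u>0$ and $t_0\le n$. With probability at least $1-e^{-u}$, for all $T\in[t_0,n]$,
$$2\sum_{t_0\le t<T}\gamma_t\frac{\langle h_t,\beta_t\rangle}{N_t+b}+\log\frac{N_T+b}{N_{t_0}+b}\le2\sum_{t_0\le t<T}\gamma_t^2\max_j\sigma_{t,j}^2+u.$$

Both bounds have exponential tails and involve only coordinatewise second moments. Neither restricts the dependence between coordinates.

## 3 Main Results for Over-Parameterized SIM with Known Score

We use the loss $L(\beta;z)=\frac12\|\beta\|^2-\langle\beta,yS(x)\rangle$. Up to a factor of two, its sample average is the untruncated loss of Fan, Yang and Yu (2020).

### 3.1 Oracle Rate under Two Moments

**Assumption 3.1.** The vector $\beta^*$ has support $\mathcal S$ of size $s$. We have $\theta:=\mathbb E[yS(x)]=\mu^*\beta^*$ with $0<|\mu^*|\le K$, and $\max_j\mathbb E[y^2S(x)_j^2]\le K^2$.

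By Cauchy–Schwarz, bounded fourth moments of $y$ and $S(x)_j$ imply the moment condition. For a constant $C_s$, let $\mathcal S_0=\{j:|\theta_j|\ge C_s\lambda\}$ be the strong signals and $\mathcal S_1=\mathcal S\setminus\mathcal S_0$ the weak signals. Their sizes are $s_0$ and $s_1$. Take $n$ even and use
$$\gamma_t=\frac{\lambda}{1+\|\beta_t\|}\ \ (t<n/2),\qquad\gamma_t=\frac{\lambda_0}{1+\|\beta_t\|}\ \ (t\ge n/2),\qquad I=[n/2,n).\tag{3.1}$$

**Theorem 3.2.** There is a constant $a_0(K)$ such that, for each $a\ge a_0(K)$, there are $C$ and $C_s$ with the following property. Suppose Assumption 3.1 holds and $n\ge Cs\ell$. With probability at least $1-\delta$, Algorithm 1 with (3.1) satisfies
$$|\hat\beta_j-\theta_j|\le\begin{cases}C\lambda_0,&j\in\mathcal S_0,\\ C\lambda,&j\in\mathcal S_1,\\ \alpha,&j\notin\mathcal S,\end{cases}$$
and consequently
$$\|\hat\beta-\mu^*\beta^*\|^2\le 2C^2\,\frac{s_0\log(8n/\delta)+s_1\log(8np/\delta)}{n}.$$
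On the same event, $\operatorname{sign}(\theta_j)\hat\beta_j\ge\lambda$ for all $j\in\mathcal S_0$. Thus every threshold in $(\alpha,\lambda)$ selects all strong signals and no coordinate outside $\mathcal S$.

When all signals are strong, the rate does not depend on $p$. The direction is recovered as well, since
$$\Big\|\frac{\hat\beta}{\|\hat\beta\|}-\operatorname{sign}(\mu^*)\beta^*\Big\|\le\frac{2\|\hat\beta-\theta\|}{|\mu^*|}.$$

The idea of the proof is as follows. By Lemma 2.1, the noise moves each log-weight by $O(\ell)$ over the whole pass, which cannot lift a null coordinate from the level $-\Lambda$. A strong signal drifts upward and arrives during the first half. Over the second half, its accumulated error $\sum_t\gamma_t(\beta_{t,j}-\theta_j)$ equals a difference of two log-weights up to $O(\ell_0)$. That difference is itself $O(\ell_0)$.

### 3.2 Failure of Full-Batch and Mirror Descent Methods

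For $Q>1$, let the entries of $x$ be i.i.d. with the log-concave density proportional to
$$\exp\{-|u|-(Q-1)(|u|-r)_+\},$$
where $r$ is chosen so that $\mathbb P(|x_j|>r)=Q^{-4}$. Let $y=\operatorname{sign}(x_J)$ for an unknown index $J$. Then $|y|=1$ and $\mathbb E S(x)_j^4\le2$. Assumption 3.1 holds with $s=1$, $K=2$ and $\mu^*\in[1,2]$.

**Theorem 3.3.** Let $n$ be even. There is an absolute constant $C$ such that the following hold in this model.

(a) Let $Q=n+1$ and $p\ge Cn^{7/2}$. For every possibly randomized estimator $\tilde\beta$ that sees the data only through $\Phi_n=n^{-1}\sum_ty_tS(x_t)$, there is a $J$ for which $\mathbb P(\|\tilde\beta-\theta\|\ge1/2)\ge3/4$.

(b) Let $Q=n^2$, $p\ge Cn^8$ and $n\ge\max\{\ell,20a+80\}$. Keep (3.1), but replace the factors $1\mp\zeta_t\gamma_tg_{t,j}$ in (2.2) by $\exp(\mp\zeta_t\gamma_tg_{t,j})$. Then $\mathbb P(\|\hat\beta-\theta\|\ge1/2)\ge3/4$.

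Part (a) covers over-parameterized gradient descent on the untruncated sample loss, with any initialization, stepsize and stopping time. It also covers that loss with any penalty. Part (b) shows that the stepsize rule and the averaging do not by themselves produce robustness. On both families, Theorem 3.2 gives error $O(\lambda_0)$ whenever $\ell\le cn$.

## 4 Main Results for General Losses and Unknown Designs

### 4.1 An Ideal Oracle Inequality

**Assumption 4.1.** There are $\theta\in\mathbb R^p$ with $\|\theta\|\le K$ and a symmetric matrix $H$ such that, for every $\beta$, with $\Delta=\beta-\theta$:

(a) $\max_j\mathbb E[g(\beta;z)_j^2]\le K^2(1+\|\beta\|)^2$;

(b) $\langle h(\beta),\Delta\rangle\ge\|\Delta\|^2/K$ and $\|h(\beta)\|\le K\|\Delta\|$;

(c) $\|h(\beta)-H\Delta\|\le K\|\Delta\|^2$.

Parts (b) and (c) concern only the population risk. They hold if it is strongly convex and smooth with a Lipschitz Hessian, for any fixed condition number. Convexity is not required. Define the effective sparsity
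$$s_\lambda=\max\Big\{1,\ \sum_j\min(1,\theta_j^2/\lambda^2)\Big\}.$$

**Theorem 4.2.** Suppose Assumption 4.1 holds and $a\ge a_0(K)$, where $a_0(K)$ is large enough. Run Algorithm 1 with $I=[0,n)$.

(a) Let $\gamma_t=\lambda/(1+\|\beta_t\|)$. If $n\ge Cs_\lambda\ell$, then with probability at least $1-\delta$,
$$\|\hat\beta-\theta\|^2\le C\Big\{\lambda^2+\sum_{j=1}^p\min(\theta_j^2,\lambda^2)\Big\}.\tag{4.1}$$

(b) Let $\gamma_t\equiv\lambda/(4K)$, so that $\hat\beta$ is the ordinary average. If $\theta$ has at most $s\in[1,p]$ nonzero entries and $n\ge Cs\ell$, then $\|\hat\beta-\theta\|^2\le Cs\ell/n$ with probability at least $1-\delta-C\sqrt{s\ell^3/n}$.

Inequality (4.1) has the form of the ideal oracle inequality of Donoho and Johnstone (1994) for Gaussian means. It gives $s\lambda^2$ for an $s$-sparse target. It gives $\lambda^2+R_q\lambda^{2-q}$ if $\sum_j|\theta_j|^q\le R_q$ for some $0<q<2$. For $p\ge n$ and $\delta=1/p$, these have the order of the minimax rates for Gaussian linear regression, in the regimes treated by Raskutti et al. (2011). The algorithm uses none of $s$, $q$ and $R_q$.

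Part (b) shows that the sparse rate does not depend on the factor $1+\|\beta_t\|$. That factor keeps the run stable after an outlier has inflated an active weight, and thereby removes the last term in the failure probability.

The proof follows the accumulated gradient $Z_T=\sum_{t<T}\gamma_th_t$. Coordinate $j$ can be large only if $|Z_{T,j}|\gtrsim\Lambda$, so a bound $\|Z_T\|\lesssim\sqrt s\Lambda$ allows only $O(s)$ large coordinates. This sparsity and Lemma 2.2 control the accumulated nonlinearity of $h$. An energy estimate for $Z_T^\top H^{-1}Z_T$ then reproduces the bound on $\|Z_T\|$, which closes an induction.

### 4.2 Unknown Design

**Corollary 4.3.** In model (2.1), suppose that $\Sigma=\mathbb E xx^\top$ has smallest eigenvalue at least $1/K_0$, and that $\mathbb E\langle x,u\rangle^4\le K_0$ for all unit vectors $u$, where $K_0\ge1$. Theorem 4.2 applies in each of the following cases, with $K$ depending only on $K_0$.

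(a) *Unknown link.* The loss is $\frac12(y-\langle x,\beta\rangle)^2$, and $\mathbb Ey^2\le K_0$ and $\max_j\mathbb E[y^2x_j^2]\le K_0$. The target is $\theta=\Sigma^{-1}\mathbb E[yx]$. If $\mathbb E[x\mid\langle x,\beta^*\rangle]$ is a fixed vector times $\langle x,\beta^*\rangle$, as for centered elliptical designs, then
$$\theta=\frac{\mathbb E[y\langle x,\beta^*\rangle]}{\mathbb E\langle x,\beta^*\rangle^2}\,\beta^*.$$

(b) *Known link and general design.* The loss is $\frac12\{y-f(\langle x,\beta\rangle)\}^2$. The derivative $f'$ is $K_0$-Lipschitz with values in $[1/K_0,K_0]$, and $\mathbb E[\epsilon^2\mid x]\le K_0$. The target is $\theta=\beta^*$.

Neither case uses the score or the covariance of $x$. The loss in (b) is the nonconvex loss that Fan, Yang and Yu (2020) write down to motivate their parameterization but do not analyze.

## 5 Conclusion

Under single-observation updates, the Hadamard parameterization supplies both sparsity and robustness to heavy tails. It attains sub-Gaussian rates from coordinatewise second moments, in one pass with $O(p)$ memory. The robustness comes from the nonlinear part of $\log|1-\eta g|$, which the mirror descent approximation discards.

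We have not proved a low-rank analogue. Matrix updates do not commute, and (1.1) has no direct replacement. Whether SGD on $WW^\top-VV^\top$ makes spectral truncation unnecessary remains open.

## Appendix A: Discussion

**Initial value.** The choice of $\alpha$ requires an upper bound on $K$. Our value of $a_0(K)$ is polynomial in $K$ and very conservative. The error bound obtained in the proof of Theorem 4.2 grows linearly in $\log(1/\alpha)$.

**Random multipliers.** If $\gamma_tg_{t,j}=1$, an unrandomized step sets $w_j$ to zero permanently. A variance bound does not exclude this event. We use the continuity of $\zeta_t$ only to make the singularity of $\log|1+u|$ harmless.

**Averaging.** Our error bounds concern the averaged iterate. We make no claim about the last iterate.

## Appendix B: Proofs of Results in §2

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.

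### B.1 Proof of Lemma 2.1

We first show that, for every real $x$ and $\zeta$ uniform on $[0,2]$,
$$\mathbb E|1+\zeta x|^{\pm1/2}\le1\pm x/2+50x^2.\tag{B.1}$$
Note that $\mathbb E\zeta=1$ and $\mathbb E\zeta^2=4/3$. For the plus sign, use
$$|1+u|^{1/2}=(1+2u+u^2)^{1/4}\le1+u/2+u^2/4.$$
For the minus sign and $|x|\le1/4$, use the Taylor bound $(1+u)^{-1/2}\le1-u/2+3u^2$, valid for $|u|\le1/2$. If $|x|>1/4$, the expectation is the average of $|u|^{-1/2}$ over an interval of length greater than $1/2$. It is therefore at most $4$, and $4\le1+48x^2\le1-x/2+50x^2$. This proves (B.1).

Index the weights by $i=(j,\pm)$ and put $x_i=\mp\gamma_tg_{t,j}$. Then $\xi_{t,i}=\log|1+\zeta_tx_i|-\mathbb E_tx_i$. The weighted arithmetic–geometric mean inequality gives
$$\prod_i|1+\zeta_tx_i|^{c_{t,i}/2}\le1-\|c_t\|_1+\sum_i|c_{t,i}|\,|1+\zeta_tx_i|^{\operatorname{sign}(c_{t,i})/2}.$$
Integrate over $\zeta_t$ using (B.1), then over $z_t$, and apply $1+u\le e^u$. This yields
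$$\mathbb E_t\exp\{\langle c_t,\xi_t\rangle/2\}\le\exp\Big\{50\sum_i|c_{t,i}|\,\mathbb E_tx_i^2\Big\}.$$
Ville's inequality completes the proof. ∎

### B.2 Proof of Lemma 2.2

Expanding (2.2) gives
$$\mathbb E_tN_{t+1}\le N_t-2\gamma_t\langle h_t,\beta_t\rangle+2\gamma_t^2N_t\max_j\sigma_{t,j}^2.\tag{B.2}$$
Hence
$$\mathbb E_t\frac{N_{t+1}+b}{N_t+b}\le\exp\Big\{-2\gamma_t\frac{\langle h_t,\beta_t\rangle}{N_t+b}+2\gamma_t^2\max_j\sigma_{t,j}^2\Big\}.$$
Apply Ville's inequality from time $t_0$. ∎

### B.3 Common Setup

Assumption 3.1 implies Assumption 4.1, with $h(\beta)=\beta-\theta$ and $H$ the identity. Reversing the sign of a coordinate exchanges $w_j$ and $v_j$ and preserves the assumptions. We therefore assume from now on that $\theta_j\ge0$ for all $j$.

Call the stepsizes *admissible* if, almost surely,
$$\gamma_t\le\lambda\ \text{ for all }t,\qquad\sum_{t<n}\gamma_t^2(1+\|\beta_t\|)^2\le\ell.$$
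The rules in (3.1) and Theorem 4.2(a) are admissible. Define
$$\Delta_t=\beta_t-\theta,\qquad Z_T=\sum_{t<T}\gamma_th_t,\qquad M_T^\pm=\sum_{t<T}\xi_t^\pm,\qquad m=102K^2\ell.$$
Then $\|\Delta_t\|\le K(1+\|\beta_t\|)$, and by definition
$$\log|w_{T,j}|=-\Lambda-Z_{T,j}+M_{T,j}^+,\qquad\log|v_{T,j}|=-\Lambda+Z_{T,j}+M_{T,j}^-.\tag{B.3}$$

Let $\mathcal E$ be the event that $|M_{T,j}^\pm|\le m$ for all $T\le n$ and all $j$. For admissible stepsizes, Lemma 2.1 with $u=\ell$ gives $\mathbb P(\mathcal E^c)\le4pe^{-\ell}\le\delta/2$.

We always take $a_0$ large enough that $\Lambda\ge4m$. Then $2p\alpha\le1/n\le\lambda$, and on $\mathcal E$,
$$w_{t,j}^2\le\alpha^{3/2}e^{-2Z_{t,j}},\qquad v_{t,j}^2\le\alpha^{3/2}e^{2Z_{t,j}}.\tag{B.4}$$

## Appendix C: Proofs of Results in §3

### C.1 Proof of Theorem 3.2

By the sample size condition, we may assume $\sqrt s\lambda\le c$ and $400K\lambda\le1$. Here $\sigma_{t,j}^2\le K^2+\Delta_{t,j}^2$. Put $q_{t,j}=100\gamma_t(K^2+\Delta_{t,j}^2)$.

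Apply Lemma 2.1 with $u=2\ell_0$ for each $j\in\mathcal S$, each starting time and each sign. Outside an event of probability $2sne^{-2\ell_0}\le\delta/32$, for all $j\in\mathcal S$ and $t_0\le t_1\le n$,
$$\Big|\log\Big|\frac{w_{t_1,j}}{w_{t_0,j}}\Big|+\sum_{t_0\le t<t_1}\gamma_t\Delta_{t,j}\Big|\le\sum_{t_0\le t<t_1}\gamma_tq_{t,j}+4\ell_0.\tag{C.1}$$
We also apply Lemma 2.2 with $b=\sqrt s$, $u=\ell_0$ and $t_0\in\{0,n/2\}$. These events and $\mathcal E$ hold together with probability at least $1-\delta$, and we work on their intersection.

Let $d=400K^2\lambda$. Since $\gamma_t|\Delta_{t,j}|\le K\lambda$,
$$\gamma_t(|\Delta_{t,j}|+q_{t,j})\le1,\qquad\text{and}\qquad q_{t,j}\le|\Delta_{t,j}|/2\ \text{ whenever }|\Delta_{t,j}|\ge d.\tag{C.2}$$
In the second half, $\gamma_tq_{t,j}\le200K^2\lambda_0^2$. Thus the right side of (C.1) is at most $104K^2\ell_0$ when $t_0\ge n/2$.

**Step I: Error components.** Fix any $j$. If $Z_{t,j}\ge0$, then (B.4) gives $\Delta_{t,j}\le w_{t,j}^2\le\alpha$, so $Z_{t,j}$ increases by at most $\alpha$. Every other step increases it by at most $1$. Hence $Z_{t,j}\le1+n\alpha\le2$, and (B.4) gives $v_{t,j}^2\le\alpha$ for all $t$.

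If $\theta_j=0$, the symmetric argument gives $w_{t,j}^2\le\alpha$. Thus $|\hat\beta_j|\le\alpha$ for $j\notin\mathcal S$. Moreover,
$$N_t\le\sqrt s\|\beta_t\|+2p\alpha.\tag{C.3}$$

**Step II: Upper bound on the signal weights.** Fix $j\in\mathcal S$ and let $\bar\theta_j=\theta_j+2d$. We claim that
$$w_{t,j}^2\le\bar\theta_je^{10\ell_0}\qquad\text{for all }t\le n.\tag{C.4}$$
Let $t_0$ be the last time not exceeding $t$ at which $w_{t_0,j}^2\le\bar\theta_j$. It exists because $\alpha^2\le\bar\theta_j$. At the later times $k\le t$, we have $\Delta_{k,j}\ge2d-\alpha\ge d$. By (C.1) and (C.2), $\log|w_{t,j}/w_{t_0,j}|\le1+4\ell_0$, which proves (C.4).

**Step III: Total stepsize.** Consider either half of the run. Let $\lambda_*\in\{\lambda,\lambda_0\}$ be its stepsize parameter and $\Gamma$ the sum of its stepsizes.

By Step I and (C.4), $N_t\le C\sqrt s\,e^{10\ell_0}$ for all $t$. Also $2\langle h_t,\beta_t\rangle\ge\|\beta_t\|^2-K^2$. Summing over this half, Lemma 2.2 gives
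$$\sum_t\gamma_t\frac{\|\beta_t\|^2-K^2}{N_t+\sqrt s}\le Cn\lambda_*^2.$$
By (C.3), the denominator lies between $\sqrt s$ and $2\sqrt s(1+\|\beta_t\|)$. Using $1+x\le2+x^2/(1+x)$, we obtain
$$\frac{n\lambda_*}2=\sum_t\gamma_t(1+\|\beta_t\|)\le(2+2K^2)\Gamma+C\sqrt s\,n\lambda_*^2.$$
Since $\sqrt s\lambda\le c$, it follows that
$$\Gamma\ge n\lambda_*/(16K^2).\tag{C.5}$$

**Step IV: Strong signals.** Let $j\in\mathcal S_0$ and take $C_s\ge800K^2$, so that $\theta_j\ge2d$. Whenever $w_{t,j}^2<\theta_j/2$, we have $\Delta_{t,j}\le-\theta_j/2$, and (C.2) gives $-\Delta_{t,j}-q_{t,j}\ge\theta_j/4$.

Suppose this holds at every $t\le n/2$. Then (C.1) and (C.5) give
$$\log|w_{n/2,j}|\ge-a\ell+C_s\ell/(64K^2)-4\ell.$$
For large $C_s$ the right side exceeds $\frac12\log K$, a contradiction. So $w_{t,j}^2\ge\theta_j/2$ at some time $t\le n/2$.

Arguing from the last such time as in Step II, and using (C.4), we get
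$$\tfrac12\theta_je^{-10\ell_0}\le w_{t,j}^2\le2\theta_je^{10\ell_0}\qquad(n/2\le t\le n).$$
Now (C.1) on $[n/2,n]$ gives $|\sum_{t\in I}\gamma_t\Delta_{t,j}|\le C\ell_0$. Dividing by (C.5) yields $|\hat\beta_j-\theta_j|\le C\lambda_0$. This constant does not depend on $C_s$, so enlarging $C_s$ also gives $\hat\beta_j\ge\lambda$.

**Step V: Weak signals.** Let $j\in\mathcal S_1$. Step I gives $\hat\beta_j-\theta_j\ge-\alpha-C_s\lambda$.

For the upper bound, let $t_1$ be the last time in $I$ with $w_{t_1,j}^2\ge\bar\theta_j$, if there is one. By (C.1), (C.2) and (C.4),
$$\sum_{n/2\le t\le t_1}\gamma_t\Delta_{t,j}\le C\ell_0.$$
At all remaining times in $I$, we have $\Delta_{t,j}\le2d$. Hence $\hat\beta_j-\theta_j\le2d+C\lambda_0$.

Summing the squared coordinatewise bounds and using $p\alpha^2\le1/n$ completes the proof. ∎

### C.2 Proof of Theorem 3.3

The score $S(x)_j$ equals $\operatorname{sign}(x_j)$ if $|x_j|<r$, and $Q\operatorname{sign}(x_j)$ if $|x_j|>r$. Write $\phi_t=y_tS(x_t)$. By symmetry, the coordinates of $\phi_t$ are independent. Each has magnitude $Q$ with probability $Q^{-4}$ and magnitude $1$ otherwise. Coordinate $J$ is positive, and the others have uniformly random signs.

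(a) For $j\ne J$, let $\pi=\mathbb P(\Phi_{n,j}=1)$. This event occurs if one summand equals $n+1$ and the others are signs that sum to $-1$. Therefore
$$\pi\ge\frac{n}{2Q^4}(1-Q^{-4})^{n-1}\binom n{n/2}2^{-n}\ge cn^{-7/2}$$
for an absolute constant $c$. Also $\mathbb P(\Phi_{n,J}\ne1)\le n^{-3}$.

Let $\mathbb P_j$ be the law of $\Phi_n$ when $J=j$, and let $\mathbb P_0$ be the law under which all coordinates have the null distribution. On $\{\Phi_{n,j}=1\}$, the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is at most $1/\pi$. Set $\hat J=\arg\max_j|\tilde\beta_j|$, with ties broken by a fixed rule. Then
$$\frac1p\sum_j\mathbb P_j(\hat J=j)\le n^{-3}+\frac1{p\pi}\sum_j\mathbb P_0(\hat J=j)=n^{-3}+\frac1{p\pi}\le\frac14.$$
Finally, $\|\tilde\beta-\theta\|<1/2$ implies $\hat J=J$.

(b) Put $\rho_{t,j}=\log(w_{t,j}/\alpha)$. The modified iteration is
$$\beta_{t,j}=2\alpha^2\sinh(2\rho_{t,j}),\qquad\rho_{t+1,j}=\rho_{t,j}+\zeta_t\gamma_t(\phi_{t,j}-\beta_{t,j}).$$
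With probability at least $3/4$, three events occur together: $\zeta_0\ge1/10$; $\phi_{t,J}=1$ for all $t$; and $\phi_{0,j}=n^2$ for some $j\ne J$. For this $j$, we have $\rho_{1,j}\ge\lambda n^2/10$.

Since $\lambda\le1$, we have $\lambda n^2\ge n\ell$. As long as $\rho_{t,j}\ge\lambda n^2/20$, it follows that
$$\beta_{t,j}\ge\alpha^2(e^{n\ell/10}-1)\ge n^2.$$
A step from such a point lowers $\rho_{t,j}$ by at most $2\gamma_t(n^2+\beta_{t,j})\le4\lambda$. Because $4\lambda n\le\lambda n^2/20$, the lower bound persists throughout the run. Thus $\gamma_t\le n^{-2}$ for all $t\ge1$.

By induction, $|\rho_{t,J}|\le2+4t/n^2\le3$ and $|\beta_{t,J}|\le\alpha^2e^6\le1/2$ for all $t$. Here we use the standing choice $a\ge a_0$. Hence $|\hat\beta_J|\le1/2$, whereas $\theta_J\ge1$. ∎

## Appendix D: Proofs of Results in §4

### D.1 Proof of Theorem 4.2

For $s\in[s_\lambda,p]$, define the constants
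$$A=240K^5,\qquad R=A\sqrt s\Lambda,\qquad B=3KR,\qquad b=10AK^3\sqrt s,$$
and the time integrals
$$U_T=\sum_{t<T}\gamma_t\Delta_t,\qquad D_T=\sum_{t<T}\gamma_t\frac{\|\Delta_t\|^2}{1+\|\Delta_t\|}.$$
Take $a_0=1020AK^4$, so that $\Lambda\ge10AK^2m$.

**Proposition D.1.** Suppose Assumption 4.1 holds, the stepsizes are admissible, and $\sqrt s\lambda\le1$. With probability at least $1-\delta$, for all $T\le n$,
$$\|U_T\|\le B,\qquad D_T\le36K^2\sqrt s\Lambda,\qquad N_T\le3b(1+\|\Delta_T\|).$$

We prove the proposition in §D.2.

*Proof of (a).* Take $s=s_\lambda$. Since $1+\|\beta_t\|\le2+K+\|\Delta_t\|^2/(1+\|\Delta_t\|)$,
$$n\lambda=\sum_{t<n}\gamma_t(1+\|\beta_t\|)\le3K\sum_{t<n}\gamma_t+D_n.$$
If $\sqrt s\lambda\le1/(72K^2a)$, Proposition D.1 gives $D_n\le n\lambda/2$. Therefore
$$\|\hat\beta-\theta\|=\frac{\|U_n\|}{\sum_t\gamma_t}\le\frac{6KB}{n\lambda}=18K^2Aa\sqrt s\,\lambda.$$

*Proof of (b).* Write $\gamma=\lambda/(4K)$, and let $\kappa\in(0,1/4]$ be a constant chosen below. Let $\nu$ be the first time $t$ at which $t=n$ or one of the following holds:
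$$\text{(i) }\gamma N_t>\kappa,\qquad\text{(ii) }\gamma^2\sum_{k<t}\|\Delta_k\|^2>\ell/8,\qquad\text{(iii) }N_t>3b(1+\|\Delta_t\|).$$
For $t<\nu$, we have $\gamma\|\Delta_t\|\le\gamma(N_t+K)\le1/2$. Since $\ell\ge2$,
$$\sum_{t<\nu}\gamma^2(1+\|\beta_t\|)^2\le8K^2n\gamma^2+2(\ell/8+1/4)\le\ell.$$
So the stepsizes $\gamma\mathbf 1\{t<\nu\}$ are admissible, and they generate the original run up to time $\nu$. By Proposition D.1, with probability at least $1-\delta$, condition (iii) fails at $\nu$ and $\|U_\nu\|\le B$.

To handle (i) and (ii), define
$$\Psi_t=N_t-\sum_{j:\theta_j>0}\theta_j\log(w_{t,j}^2/\theta_j).$$
Since $\log x\le x/2$, we have $\Psi_t\ge N_t/2$. Also $\Psi_0\le C\sqrt s\ell$.

By (B.1) and $\log x\le x-1$, we have $-\mathbb E\log|1+\zeta x|\le-x+100x^2$. Combining this with (B.2) and Assumption 4.1 gives
$$\mathbb E_t\Psi_{t+1}-\Psi_t\le-2\gamma\|\Delta_t\|^2/K+C_1\gamma^2(1+\|\Delta_t\|^2)(N_t+\sqrt s)$$
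for some $C_1=C_1(K)\ge1$.

Set $\kappa=1/(4C_1K)$ and assume $\sqrt s\lambda\le\kappa$. Let $t<\nu$. If $\|\Delta_t\|\le1$, the last term is at most $C\gamma^2\sqrt s$, because (iii) fails. If $\|\Delta_t\|>1$, it is at most $\gamma\|\Delta_t\|^2/K$, because (i) fails. Summing up to $\nu$ yields
$$\tfrac12\mathbb EN_\nu+\frac\gamma K\,\mathbb E\sum_{t<\nu}\|\Delta_t\|^2\le C\sqrt s\ell.$$
By Markov's inequality, (i) or (ii) holds at $\nu$ with probability at most $C\gamma\sqrt s\ell$. Outside the exceptional events, $\nu=n$ and $\|\hat\beta-\theta\|\le B/(n\gamma)\le C\sqrt s\lambda$. ∎

### D.2 Proof of Proposition D.1

In this proof, let
$$\mathcal S=\{j:\theta_j\ge\lambda\},\qquad\tau=\sqrt s\lambda\le1,\qquad N^*=\|\theta_{\mathcal S}\|_1.$$
Then $|\mathcal S|\le s$, $\|\theta_{\mathcal S^c}\|\le\tau$ and $N^*\le K\sqrt s\le b$.

Letting $\Delta\to0$ in Assumption 4.1 shows that the eigenvalues of $H$ lie in $[1/K,K]$. Hence the remainder $r_t=h_t-H\Delta_t$ satisfies
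$$\|r_t\|\le\min\{K\|\Delta_t\|^2,2K\|\Delta_t\|\}\le3K\frac{\|\Delta_t\|^2}{1+\|\Delta_t\|}.\tag{D.1}$$

We use two events besides $\mathcal E$. First, Lemma 2.2 with $t_0=0$ and $u=\ell$ gives, for all $T\le n$,
$$2\sum_{t<T}\gamma_t\frac{\langle h_t,\beta_t\rangle}{N_t+b}\le m-\log(1+N_T/b).\tag{D.2}$$
Second, $U_{t+1}=U_t+\gamma_t\Delta_t$ is $\mathcal F_t$-measurable. Apply Lemma 2.1 with $u=\ell$ and
$$c_{t,j}^+=-\frac{U_{t+1,j}\mathbf 1\{\|U_{t+1}\|\le B\}}{\sqrt sB}\qquad(j\in\mathcal S),$$
all other entries being zero. This gives, for all $T\le n$,
$$-\sum_{t<T}\mathbf 1\{\|U_{t+1}\|\le B\}\sum_{j\in\mathcal S}U_{t+1,j}\,\xi_{t,j}^+\le\sqrt sBm.\tag{D.3}$$
The three events hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

We show by induction that $\|Z_T\|\le R$ for all $T\le n$. The bounds in the proposition are obtained along the way. We have $Z_0=0$. Assume that $\|Z_t\|\le R$ for all $t<T$.

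**Step I: Sparsity of the iterates.** Fix $t<T$ and let $J=\mathcal S\cup\{j:|Z_{t,j}|>\Lambda/4\}$. Then $|J|\le s+16A^2s\le25A^2s$.

By (B.4), $|\beta_{t,j}|\le\alpha$ outside $J$, and $\min(w_{t,j}^2,v_{t,j}^2)\le\alpha$ for every $j$. Since $N_t=\|\beta_t\|_1+2\sum_j\min(w_{t,j}^2,v_{t,j}^2)$,
$$|N_t-N^*|\le5A\sqrt s\,\|\beta_t-\theta_{\mathcal S}\|+3p\alpha\le\frac b{2K^3}(\|\Delta_t\|+2\tau).\tag{D.4}$$
In particular,
$$N_t+b\le3b(1+\|\Delta_t\|).\tag{D.5}$$

**Step II: The bound on $D_T$.** We use the identity
$$\frac{\langle h_t,\beta_t\rangle}{N_t+b}-\frac{\langle h_t,\theta_{\mathcal S}\rangle}{N^*+b}=\frac1{N_t+b}\Big[\langle h_t,\beta_t-\theta_{\mathcal S}\rangle-\frac{N_t-N^*}{N^*+b}\langle h_t,\theta_{\mathcal S}\rangle\Big].$$
For $t<T$, Assumption 4.1(b) and (D.4) show that the bracket is at least
$$\frac{\|\Delta_t\|^2}K-K\tau\|\Delta_t\|-\frac{(\|\Delta_t\|+2\tau)\|\Delta_t\|}{2K}\ge\frac{\|\Delta_t\|^2}{4K}-4K^3\tau^2.$$
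Multiply the identity by $b\gamma_t$ and sum over $t<T$. Using (D.2), (D.5) and $n\lambda\tau^2\le\sqrt s\ell$, we obtain
$$\frac{D_T}{12K}\le4K^3\sqrt s\ell+\frac b2\{m-\log(1+N_T/b)\}-\frac b{N^*+b}\langle Z_T,\theta_{\mathcal S}\rangle.$$
By (B.3) and $w_{T,j}^2\le N_T+b$,
$$-\langle Z_T,\theta_{\mathcal S}\rangle\le N^*\{\Lambda+m+\tfrac12\log b+\tfrac12\log(1+N_T/b)\}.$$
The right side is nonnegative, so it remains an upper bound after the left side is multiplied by $b/(N^*+b)$. Because $N^*\le b$, the two terms containing $N_T$ have a nonpositive sum.

Moreover, $4K^2\ell\le m$, $bm\le K\sqrt s\Lambda$ and $\log b\le\Lambda$. Hence $D_T/(12K)\le K\sqrt s(2\Lambda+2m)$, and so
$$D_T\le36K^2\sqrt s\Lambda.\tag{D.6}$$

**Step III: The bound on $U_t$.** Admissibility gives $\sum_t\gamma_t^2\|h_t\|^2\le K^4\ell$. Thus $\|Z_t\|\le R+K^2\sqrt\ell\le2R$ for all $t\le T$. Since $HU_t=Z_t-\sum_{k<t}\gamma_kr_k$, (D.1) and (D.6) give
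$$\|U_t\|\le K(2R+108K^3\sqrt s\Lambda)\le B\qquad(t\le T).\tag{D.7}$$
In particular, all the indicators in (D.3) equal one.

**Step IV: The energy estimate.** Expanding the quadratic form along $Z_{t+1}=Z_t+\gamma_th_t$ gives
$$\tfrac12Z_T^\top H^{-1}Z_T=\sum_{t<T}\gamma_t\langle Z_t,\Delta_t\rangle+\sum_{t<T}\gamma_tZ_t^\top H^{-1}r_t+\tfrac12\sum_{t<T}\gamma_t^2h_t^\top H^{-1}h_t.\tag{D.8}$$
The second sum is at most $3K^2RD_T\le108K^4\sqrt s\Lambda R$. The last term is at most $K^5\ell/2\le\sqrt s\Lambda R$. We bound the first sum coordinatewise.

For $j\notin\mathcal S$, (B.4) gives $Z_{t,j}\beta_{t,j}\le\alpha^{3/2}|Z_{t,j}|e^{-2|Z_{t,j}|}\le\alpha$. Hence, for $t<T$,
$$\sum_{j\notin\mathcal S}Z_{t,j}\Delta_{t,j}\le|\mathcal S^c|\alpha+\tau R.$$

For $j\in\mathcal S$, put
$$\rho_{t,j}=\tfrac12\log(w_{t,j}^2/\theta_j),\qquad\Lambda_j=\Lambda+\tfrac12\log\theta_j\in[0,2\Lambda].$$
By (B.3), $Z_{t,j}=M_{t,j}^+-\Lambda_j-\rho_{t,j}$. The numbers $\rho_{t,j}$ and $w_{t,j}^2-\theta_j$ have the same sign. Also $w_{t,j}^2v_{t,j}^2\le\alpha^3$ by (B.4), and $\theta_j\ge\lambda\ge\alpha$. Therefore
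$$-\rho_{t,j}\Delta_{t,j}\le\rho_{t,j}v_{t,j}^2\le(\rho_{t,j})_+e^{-2\rho_{t,j}}\alpha^3/\theta_j\le\alpha,$$
and so
$$Z_{t,j}\Delta_{t,j}\le(M_{t,j}^+-\Lambda_j)\Delta_{t,j}+\alpha.$$
Summation by parts gives
$$\sum_{t<T}\gamma_t(M_{t,j}^+-\Lambda_j)\Delta_{t,j}=(M_{T,j}^+-\Lambda_j)U_{T,j}-\sum_{t<T}U_{t+1,j}\,\xi_{t,j}^+.$$
Sum this over $j\in\mathcal S$, use (D.3) and (D.7), and add the coordinates outside $\mathcal S$. We obtain
$$\sum_{t<T}\gamma_t\langle Z_t,\Delta_t\rangle\le(2\Lambda+2m)\sqrt sB+n\lambda(p\alpha+\tau R)\le(9K+2)\sqrt s\Lambda R.$$

Returning to (D.8),
$$\frac{\|Z_T\|^2}{2K}\le(108K^4+9K+3)\sqrt s\Lambda R\le120K^4\sqrt s\Lambda R=\frac{R^2}{2K}.$$
This closes the induction. Hence (D.5), (D.6) and (D.7) hold at all times up to and including $n$. ∎

### D.3 Proof of Corollary 4.3

The fourth moment condition implies that the largest eigenvalue of $\Sigma$ is at most $\sqrt{K_0}$.

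(a) Here $g=(\langle x,\beta\rangle-y)x$ and $h(\beta)=\Sigma(\beta-\theta)$, so we take $H=\Sigma$. Since $\theta^\top\Sigma\theta\le\mathbb Ey^2$, we have $\|\theta\|\le K_0$. Cauchy–Schwarz gives $(\mathbb Eg_j^2)^{1/2}\le\sqrt{K_0}(1+\|\beta\|)$. This verifies Assumption 4.1.

The formula for $\theta$ is the observation of Li and Duan (1989). Write $\omega=\langle x,\beta^*\rangle$. The stated condition forces $\mathbb E[x\mid\omega]=\omega\,\Sigma\beta^*/\mathbb E\omega^2$. Hence $\mathbb E[yx]=\Sigma\beta^*\,\mathbb E[y\omega]/\mathbb E\omega^2$.

(b) Keep $\omega=\langle x,\beta^*\rangle$, and put
$$e=\langle x,\Delta\rangle,\qquad G=f'(\omega+e)\int_0^1f'(\omega+ue)\,du.$$
Then $g=\{Ge-\epsilon f'(\omega+e)\}x$ and $h(\beta)=\mathbb E[Gxx^\top]\Delta$, with $K_0^{-2}\le G\le K_0^2$. Together with Cauchy–Schwarz, this gives parts (a) and (b) of Assumption 4.1.

Take $H=\mathbb E[f'(\omega)^2xx^\top]$. Since $|G-f'(\omega)^2|\le2K_0^2|e|$, Hölder's inequality gives
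$$\|h(\beta)-H\Delta\|\le2K_0^2\sup_{\|u\|=1}\mathbb E\big[e^2|\langle x,u\rangle|\big]\le2K_0^3\|\Delta\|^2.$$
This is part (c) of Assumption 4.1. ∎
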